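\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
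\newcommand{\BV}{\mathrm{BV}}
\newcommand{\LWE}{\mathrm{LWE}}
\newcommand{\SLWE}{\mathrm{SLWE}}
\newcommand{\casc}{\mathrm{casc}}
\newcommand{\seed}{\mathrm{seed}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title[Hardness of learning one hidden layer without noise]{Learning One Hidden Layer Neural Networks Is Hard Without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem of learning a one hidden layer ReLU network from standard Gaussian inputs in $\R^d$. We prove that a polynomial-time weak learner yields a classical polynomial-time algorithm for the worst-case gap shortest vector problem with a polynomial factor. This holds even when: (1) the labels are exact, (2) the width of the network, and the magnitude and bit length of its weights and biases, are at most $d^c$ for any fixed $c>0$, and (3) the learner also sees the exact gradient at every example. Earlier cryptographic lower bounds for Gaussian inputs and bounded weights needed either label noise or a second hidden layer. Under the subexponential hardness of Learning with Errors, the result extends to polylogarithmic width.
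\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

This paper concerns the computational cost of a basic regression problem. An unknown function
\[
f(x)=\sum_{j=1}^k a_j(\ip{w_j,x}+b_j)_+
\]
is a one hidden layer ReLU network whose width and weights are polynomial in the dimension $d$. A learner observes independent pairs $(x_i,f(x_i)+\xi_i)$ with $x_i\sim\cN(0,I_d)$ and $\xi_i\sim\cN(0,\sigma^2)$. It must output, in polynomial time, a predictor $h$ of any form. The usual goal is to make $\E(h(x)-f(x))^2$ small. A much more modest goal, \emph{weak learning}, is to bring this error below $\Var(f)-1/\poly(d)$.

Li, Zadik and Zampetakis \cite{LZZ24} showed, under a standard assumption on lattice problems, that weak learning is hard when $\sigma=1/\poly(d)$. The noise is essential to their proof, and there is reason to ask whether it is essential to the conclusion. Their hard instances are single periodic neurons, and the cosine neuron is known to become learnable by lattice basis reduction once the noise is exponentially small \cite{SZB21}. The realizable case $\sigma=0$, in which most algorithms for the problem are stated, was left open in \cite{CGKM22,LZZ24}.
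\begin{center}
\emph{Can one hidden layer networks be learned in polynomial time\\ from exact labels on Gaussian inputs?}
\end{center}
We show that they cannot, under the classical version of the assumption used in \cite{LZZ24}.

\subsection{Prior work}

Polynomial-time algorithms are known when the weights satisfy non-degeneracy conditions; see \cite{ATV21} and its references. For arbitrary bias-free networks, Diakonikolas and Kane \cite{DK24} reach error $\eps$ in time $(dk/\eps)^{O(k)}$. Recent work gives fully polynomial algorithms for bias-free networks with positive output weights \cite{Zhe26,DDWZ26}, and with a constant number of negative ones \cite{LY26}. A learner that may choose its inputs can learn every one hidden layer network in polynomial time \cite{CKM21}.

On the side of lower bounds, hardness for unrestricted input distributions goes back to Klivans and Sherstov \cite{KS09}. For Gaussian inputs and exact labels, \cite{GGJKK20,DKKZ20} rule out correlational statistical query algorithms. Lower bounds against all efficient algorithms have needed noise. Song, Zadik and Bruna \cite{SZB21} used small adversarial noise and the continuous Learning with Errors (CLWE) problem of \cite{BRST21}. The main theorem of \cite{LZZ24} allows Gaussian noise: a weak learner for width $\omega(\sqrt{d\log d})$ and $\sigma=1/\poly(d)$ gives a quantum algorithm for the gap shortest vector problem (GapSVP) with a polynomial factor. For smaller $\sigma$ their factor grows polynomially in $1/\sigma$. They reach $\sigma=2^{-d^\eta}$, $\eta<1/2$, by assuming hardness for subexponential factors. Gupte, Vafa and Vaikuntanathan \cite{GVV22} reduced the ordinary Learning with Errors (LWE) problem to CLWE. In the noisy setting this gives classical reductions and, under stronger assumptions, periodic neurons of polylogarithmic frequency.

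Cryptographic hardness with exact labels is known for deeper networks. Daniely and Vardi \cite{DV21} proved it for three hidden layers, and Chen, Gollakota, Klivans and Meka \cite{CGKM22} for two. As \cite{CGKM22} point out, the problem is only interesting for bounded weights, since otherwise ReLUs imitate threshold gates on all inputs that the learner will see. With bounded weights the imitation fails on a noticeable fraction of the inputs. Both papers use extra depth to suppress the output on those inputs, which is not possible with one hidden layer.

\subsection{Contribution}

We remove the noise from the theorem of \cite{LZZ24}.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Fix $c>0$. Suppose that one hidden layer networks with width and weights at most $d^c$ can be weakly learned in polynomial time from exact labels on Gaussian inputs. Then a classical polynomial-time algorithm solves $\mathrm{GapSVP}$ within a polynomial factor. The same holds if the learner is also given $\nabla f(x)$ with every example.
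\end{theorem}

Noise can always be added to exact labels, so this one assumption gives hardness for every $\sigma\ge0$. The theorem therefore contains the main theorem of \cite{LZZ24} and settles the case of exponentially small noise raised there. It also lowers the depth in \cite{CGKM22} to one hidden layer. The smaller width and the classical reduction come from known techniques. The new content is hardness with exact labels and gradients.

If LWE is subexponentially hard, the lower bound holds already for width $(\log d)^{O(1)}$ (Corollary~\ref{cor:polylog}). For learners that see gradients this is optimal up to the power of the logarithm (Proposition~\ref{prop:upper}). Our networks use biases, as do those of \cite{CGKM22,LZZ24}, and we make no claim about the bias-free class.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the learning model and the cryptographic background. Section~\ref{sec:main} states the main theorem and outlines its proof. Section~\ref{sec:neuron} treats one periodic neuron whose value and gradient are observed with noise. Section~\ref{sec:network} assembles many such neurons into a network that needs no noise. Section~\ref{sec:polylog} deals with polylogarithmic width.

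\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\T=\R/\Z$, with representatives in $[0,1)$, and $t_+=\max(t,0)$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The density of $\cN(0,\varsigma^2)$ is $\gamma_\varsigma$. The letters $U,V,V_1,V_2,\dots$ denote independent uniform variables on $[0,1]$, and $G$ denotes an independent standard Gaussian vector. Two distributions are \emph{$\delta$-close} if their total variation distance is at most $\delta$. In Sections~\ref{sec:neuron} and~\ref{sec:network}, all constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\poly(\cdot)$ are absolute.

Algorithms are randomized Turing machines, and may read as many binary digits of a real input as their running time allows. As is customary for LWE, we describe reductions using real numbers. Each discontinuous operation in them rounds or compares a random variable whose density is at most exponential in a polynomial of the running time. Working with polynomially many digits therefore changes the outcome only with exponentially small probability.

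\subsection{PAC-learning with Gaussian input distribution}

Let $f:\R^d\to\R$ be piecewise affine. For almost every $x$ it is affine near $x$, with coefficient vector
\[
J_f(x)=\bigl(f(x)-\ip{\nabla f(x),x},\ \nabla f(x)\bigr)\in\R^{1+d}.
\]
An \emph{exact example} is a pair $(x,f(x))$ with $x\sim\cN(0,I_d)$. An \emph{augmented example} is a pair $(x,J_f(x))$. Our networks have rational parameters, and the rational vector $J_f(x)$ is handed to the learner in full. From it the learner can compute $f(x)=\ip{J_f(x),(1,x)}$ to any precision, and can add noise if it wishes. A lower bound for augmented examples thus applies to exact and to noisy examples.

\begin{definition}[Weak learning]
Let $\eps\in(0,1]$. An algorithm \emph{$\eps$-weakly learns} a class $\cF$ in time $T$ if, for every $f\in\cF$ with $\Var(f)\ge1$, it outputs with probability at least $2/3$ a hypothesis $h$ satisfying
\[
\E_{x\sim\cN(0,I_d)}(h(x)-f(x))^2\le\Var(f)-\eps .
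\]
Both the algorithm and one evaluation of $h$ must take time at most $T$.
\end{definition}

The condition $\Var(f)\ge1$ excludes nearly constant targets, for which no edge is possible. It only makes the learner's task easier.

\subsection{Worst-Case Lattice Problems}

An instance of GapSVP with factor $g$ consists of a basis of a lattice in $\R^\ell$ and a number $t>0$. The task is to decide whether the shortest nonzero lattice vector has length at most $t$ or more than $gt$.

\begin{conjecture}[see \cite{MR09}]\label{conj:svp}
For every polynomial $g(\ell)$, no classical randomized polynomial-time algorithm solves $\mathrm{GapSVP}$ with factor $g$.
\end{conjecture}

The assumption in \cite{LZZ24} is the stronger statement for quantum algorithms.

\subsection{Learning with Errors}

The \emph{advantage} of a test between two distributions is the absolute difference of its acceptance probabilities. In the problem $\LWE_{\ell,q,\alpha}$ of Regev \cite{Reg09}, a secret $r\in\Z_q^\ell$ is drawn uniformly. One must distinguish independent samples
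\[
(c,\ \ip{c,r}/q+e\bmod1),\qquad c\text{ uniform in }\Z_q^\ell,\quad e\sim\cN(0,\alpha^2),
\]
from uniform samples of $\Z_q^\ell\times\T$. Peikert's classical reduction, followed by the search-to-decision reduction of Micciancio and Peikert, gives the following.

\begin{theorem}[\cite{Pei09,MP12}; see {\cite[Section 2]{BLPRS13}}]\label{thm:svp}
Let $q=2^\ell$ and $\alpha=\ell^{-c}$ for a constant $c\ge1$. If a polynomial-time test for $\LWE_{\ell,q,\alpha}$ has advantage $1/\poly(\ell)$, then a classical randomized polynomial-time algorithm solves $\mathrm{GapSVP}$ in dimension $\ell$ with factor $\poly(\ell)$.
\end{theorem}

We work with a variant whose secret is a vector of signs. In $\SLWE_{n,\beta}$, the secret $s\in\{\pm1\}^n$ is uniform, and one must distinguish independent samples
\[
(a,\ \ip{s,a}+e\bmod1),\qquad a\text{ uniform in }\T^n,\quad e\text{ uniform in }[-\beta,\beta],
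\]
from uniform samples of $\T^n\times\T$. Its hardness follows by the argument of Goldwasser, Kalai, Peikert and Vaikuntanathan \cite{GKPV10}, which we repeat in order to have explicit bounds.

\begin{lemma}\label{lem:slwe}
Let $2\le q\le2^\ell$ and $n=2\ell^2$. A test for $\SLWE_{n,\beta}$ with $m$ samples and advantage $\eta$ gives, with polynomial overhead, a test for $\LWE_{\ell,q,\alpha}$ with advantage at least
\[
\frac{\eta-m(n+1)\alpha/\beta-2^{-\ell^2/2}}{2n+1}.
\]
\end{lemma}

\begin{proof}
Write the samples as $(A,As+e)$ with $A\in\T^{m\times n}$, and write $s=2s'-\one$ with $s'\in\{0,1\}^n$. Let $C\in\Z_q^{m\times\ell}$ be uniform. Replace the columns of $A$ one at a time by LWE labels for $C$, with independent secrets. After these $n$ steps, $A=CX/q+E$ with $X\in\Z_q^{\ell\times n}$ uniform and $E$ Gaussian, and
\[
As+e=2(CXs'/q+Es')-A\one+e \pmod 1.
\]
Replace $Es'$ by a fresh $e_0\sim\cN(0,\alpha^2I_m)$. Shifting $e$ by a vector $v$ moves its law by at most $\|v\|_1/(2\beta)$, so this costs at most $m(n+1)\alpha/\beta$. Next replace $Xs'$ by a fresh uniform $r_0\in\Z_q^\ell$. The maps $s'\mapsto Xs'$ form a universal hash family, so by the leftover hash lemma \cite{HILL99} this costs at most $\sqrt{q^\ell2^{-n}}\le2^{-\ell^2/2}$.

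The columns of $A$ and the vector $Cr_0/q+e_0$ are now $n+1$ vectors of LWE labels with independent secrets and errors. Replacing them one at a time by uniform vectors produces the uniform distribution. The new test embeds its input in a random one of the $2n+1$ LWE steps, and negates the answer in the first $n$ of them. The differences of acceptance probabilities telescope.
\end{proof}

\section{Main Result}\label{sec:main}

Let $\cF_{d,k}$ be the class of functions
\[
f(x)=\sum_{j=1}^ka_j(\ip{w_j,x}+b_j)_+,\qquad w_j\in\R^d,\quad |a_j|,\ \|w_j\|,\ |b_j|\le k,
\]
in which each scalar parameter is a rational number of at most $k$ bits.

\begin{theorem}\label{thm:main}
Fix $c>0$, and let $k\ge d^c$ and $\eps=1/\poly(d)$. If $\cF_{d,k}$ can be $\eps$-weakly learned in time $\poly(d)$ from exact examples, or even from augmented examples, then a classical randomized polynomial-time algorithm solves $\mathrm{GapSVP}$ within a polynomial factor.
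\end{theorem}

Under Conjecture~\ref{conj:svp}, there is thus no polynomial-time weak learner at any noise level $\sigma\ge0$. Dividing $f$ by $k^3$ shows that networks with $\sum_j|a_j|\|w_j\|\le1$ cannot be learned to error $\eps$ in time $\poly(d,k,1/\eps)$ either.

\subsection{Proof Sketch and Comparison with \cite{LZZ24}}

The reduction of \cite{LZZ24} knows the value of a periodic neuron up to a small error, and drowns that error in the label noise. Without noise, a reduction must produce every digit of the label. We do so by producing $J_f(x)$, which is a finite object. For a single periodic neuron this vector reveals the secret direction at once. We therefore build a network in which the neurons hide one another, so that $J_f(x)$ looks independent of $x$. There are three steps.

\emph{One neuron.} We first show that the value $\phi(\ip{s,a})$ and the gradient $\phi'(\ip{s,a})s$ of a suitable periodic neuron look independent of $a$ once noise of polynomially larger size is added. The gradient is a multiple of the secret, so the reduction cannot compute it. Instead it draws the noisy gradient $g$ first, shifts an LWE input by a multiple of $g$, and creates the required correlation by rejection sampling, one Fourier mode at a time. Shifting an LWE input to encode a function of the secret is the idea behind the circular-secure encryption of \cite{ACPS09}. Rejection sampling on LWE labels appears in \cite{BRST21,DKMR22}.

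\emph{A cascade.} The sum of the neuron and the noise looks like noise of the same type, only slightly larger. It can therefore hide a second neuron, and so on. After polynomially many steps, exponentially small noise hides a network of large variance. As in Peikert's sampler \cite{Pei10}, the covariance of the noise at each step complements that of the secret term.

\emph{A seed.} Exponentially small noise can be generated by the network itself. The difference $(u+\delta v)_+-u_+$ equals $\delta v\one\{u\ge0\}$ unless $|u|\le\delta|v|$. For exponentially small $\delta$, this is a threshold gate of tiny amplitude, with bounded weights, whose failures are never observed. Such gates compute rounded inner products, which are pseudorandom by the argument of Banerjee, Peikert and Rosen \cite{BPR12}. We use them to randomize all the low-order digits of $J_f(x)$.

From \cite{LZZ24} we keep the observation that a piecewise linear periodic function agrees exactly with a small network on a long interval.

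\section{LWE Reduction to a Periodic Neuron with a Noisy Gradient}\label{sec:neuron}

In this section and the next, $n$ is a large integer and $N$ is an integer accuracy parameter. We assume $n\le N\le2^{\sqrt n}$ and set
\[
K=n^{14},\qquad\kappa=\frac nK,\qquad\theta=\sqrt{1-(1-\kappa)^2},\qquad\rho=\Bigl(1-\frac1K\Bigr)^K\in\Bigl[\frac14,\frac12\Bigr],\qquad\beta=N^{-2}.
\]
The value of $N$ will depend on the learner, but our bounds on the size of the network will not.

The slopes of our neuron follow a discrete Gaussian law. Let $\cZ=\{\pm1,\pm3,\dots,\pm(2n-1)\}$, let $\pi$ be the probability vector on $\cZ$ with $\pi_z\propto e^{-z^2/(2n)}$, and let $\mu_z=\theta z/\sqrt n$.

\begin{lemma}\label{lem:mixture}
The mixture $\sum_{z\in\cZ}\pi_z\,\cN(\mu_z,(1-\kappa)^2)$ is $2^{-\Omega(n)}$-close to $\cN(0,1)$.
\end{lemma}

\begin{proof}
Factoring a bivariate Gaussian density in two ways gives
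\[
\gamma_{\sqrt n}(z)\,\gamma_{1-\kappa}(t-\mu_z)=\gamma_1(t)\,\gamma_{(1-\kappa)\sqrt n}(z-\theta\sqrt n\,t).
\]
By Poisson summation, $2\sum_{z\text{ odd}}\gamma_\varsigma(z-v)=1\pm2^{-\Omega(n)}$ uniformly in $v\in\R$ and $\varsigma\ge\sqrt n/2$. Hence
\[
\sum_{z\text{ odd}}2\gamma_{\sqrt n}(z)\gamma_{1-\kappa}(t-\mu_z)=(1\pm2^{-\Omega(n)})\gamma_1(t).
\]
The same estimate and a Gaussian tail bound show that the weights $2\gamma_{\sqrt n}(z)$ are within $2^{-\Omega(n)}$ of $\pi$ in $\ell_1$.
\end{proof}

A correlation between the value and the slope of the neuron would expose the secret. The next lemma makes the two nearly independent in the sense of moments. It is a computable version of a familiar kind of splitting theorem \cite{HR65,Alo87}.

\begin{lemma}\label{lem:profile}
In time $\poly(N)$ one can compute a rational $S\in[1/n,2]$ and a continuous, even, $1$-periodic, piecewise affine function $\phi$ with the following properties.
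\begin{enumerate}
\item On $[0,1/2]$, the function $\phi$ increases from $0$ to $1$ and has $O(n^3)$ pieces. Its normalized slope $Z(u)=\phi'(u)/S$ takes values in $\cZ$.
\item The slope and intercept of each piece lie in $D_0^{-1}\Z$, where $D_0=N\cdot(2n)!$.
\item For all $z\in\cZ$ and $0\le j<n$,
\[
\Bigl|\E\bigl[\phi(U)^j\one\{Z(U)=z\}\bigr]-\frac{\pi_z}{j+1}\Bigr|\le\frac{n^{O(1)}}N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $z$ ranges over the $n$ positive elements of $\cZ$. Let $m_1=\sum_zz\pi_z$ and $\omega_z=z\pi_z/m_1$. Let $\tilde\omega$ be a probability vector with entries in $N^{-1}\Z$ and $|\tilde\omega_z-\omega_z|=O(n/N)$. Put $v_i=i/N$. Solve the following linear program in variables $X_{iz}\ge0$, $1\le i\le N$:
\begin{align*}
\text{maximize}\quad&\sum_{i,z}z\,v_i^nX_{iz}\\
\text{subject to}\quad&\sum_zX_{iz}=1\ \text{ for all }i,\qquad\sum_iv_i^jX_{iz}=\tilde\omega_z\sum_iv_i^j\ \text{ for all }z\text{ and }0\le j<n.
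\end{align*}
It is bounded, and $X_{iz}=\tilde\omega_z$ is feasible. Let $X$ be optimal. The optimal dual multipliers of the second family of constraints are the coefficients of polynomials $Q_z$ of degree less than $n$. By complementary slackness, $X_{iz}>0$ only if $z$ maximizes $P_z(v_i)$, where $P_z(v)=zv^n-Q_z(v)$.

The differences $P_z-P_{z'}$, $z\ne z'$, have degree exactly $n$, so together they have at most $n^3$ real roots. For each $i$ choose $z(i)$ with $X_{i,z(i)}>0$. Then $X_{i,z(i)}=1$ unless $v_i$ is one of these roots. Also $z(i)=z(i+1)$ unless $[v_i,v_{i+1}]$ contains a root. The sets $I_z=\bigcup_{i:z(i)=z}(v_{i-1},v_i]$ therefore partition $(0,1]$ into $O(n^3)$ intervals in total. Comparing integrals with Riemann sums gives
\begin{equation}\label{eq:split}
\int_{I_z}v^j\,dv=\frac{\omega_z}{j+1}+O(n^3/N),\qquad0\le j<n.
\end{equation}

Let $S=2\sum_z|I_z|/z\in[1/n,2]$. Start from $\phi(0)=0$, and let $\phi$ rise with slope $Sz$ while its value lies in $I_z$. It reaches $1$ at $u=\sum_z|I_z|/(Sz)=1/2$. Extend it evenly and periodically. This gives (1).

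If a piece in $[0,1/2]$ starts at $u$, then $\phi(u)\in N^{-1}\Z$ and $Su\in D_0^{-1}\Z$. Also $S\in D_0^{-1}\Z$. So the slope $Sz$ and the intercept $\phi(u)-zSu$ lie in $D_0^{-1}\Z$. Reflections and integer shifts preserve this, which gives (2).

Finally, the expectation in (3), for $z$ or for $-z$, equals $(Sz)^{-1}\int_{I_z}v^j\,dv$. By \eqref{eq:split} this is $\pi_z/((j+1)Sm_1)+O(n^4/N)$. The case $j=0$ of \eqref{eq:split} gives $S=1/m_1+O(n^4/N)$, and so $1/(Sm_1)=1+O(n^5/N)$.
\end{proof}

In our network, the value of a neuron is masked by the values of other neurons, which behave like uniform variables. The following part of that mask is all we need:
\begin{equation}\label{eq:W}
W=\frac\rho2\bigl(\mathrm{Bin}(K,\tfrac12)+V_1+\dots+V_{n+1}\bigr),
\end{equation}
with independent summands. Let $p$ be the density of $W$, and let $\bar p(y)=\int_0^1p(y-v)\,dv$ be that of $V+W$. Call $y$ \emph{typical} if $|2y/\rho-K/2|\le\sqrt{nK}$. By Hoeffding's inequality, $V+W$ is typical with probability $1-2^{-\Omega(n)}$.

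\begin{lemma}\label{lem:mask}
\leavevmode
\begin{enumerate}
\item If $y$ is typical and $v\in[0,1]$, then $p(y-v)\le2\bar p(y)$ and $|p'(y-v)|=O(n^{-6})\,\bar p(y)$.
\item For every $z\in\cZ$,
\[
\int\bigl|\E\bigl[p(y-\phi(U))\one\{Z(U)=z\}\bigr]-\pi_z\bar p(y)\bigr|\,dy\le n^{O(1)}/N.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathsf b_j=2^{-K}\binom Kj$, and let $\mathsf h_r$ be the density of $V_1+\dots+V_r$. The integer translates of $\mathsf h_r$ sum to one, and $\mathsf h_{n+1}'(t)=\mathsf h_n(t)-\mathsf h_n(t-1)$. Thus
\[
p(y)=\frac2\rho\sum_j\mathsf b_j\,\mathsf h_{n+1}(2y/\rho-j),\qquad
p'(y)=\frac4{\rho^2}\sum_j(\mathsf b_j-\mathsf b_{j-1})\,\mathsf h_n(2y/\rho-j).
\]
Let $y$ be typical. On $[y-1,y]$ these formulas involve only $O(n)$ consecutive indices, all within $2\sqrt{nK}$ of $K/2$. For such indices, $\mathsf b_j/\mathsf b_{j-1}=(K-j+1)/j=1+O(\sqrt{n/K})$. In particular, all the $\mathsf b_j$ involved agree up to a factor $1+o(1)$. This proves (1).

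The derivative of the uniform density on an interval of length $\rho/2$ is a signed measure of norm $4/\rho\le16$. Putting one derivative on each of $j$ uniform summands of $W$ gives $\|p^{(j)}\|_{L^1}\le16^j$ for $j\le n$. By Taylor's formula, for $v\in[0,1]$,
\[
\int\Bigl|p(y-v)-\sum_{j<n}\frac{(-v)^j}{j!}p^{(j)}(y)\Bigr|\,dy\le\frac{16^n}{n!}.
\]
Apply this with $v=\phi(U)$ and with $v=V$, and compare moments using Lemma~\ref{lem:profile}(3). The integral in (2) is at most $e^{16}n^{O(1)}/N+2\cdot16^n/n!$.
\end{proof}

For $s\in\{\pm1\}^n$, let $a$ be uniform in $\T^n$ and put $u=\ip{s,a}\bmod1$. With $a,V,W,G$ independent, define two distributions on $\T^n\times\R\times\R^n$:
\begin{align}
\cP_s&:\quad\Bigl(a,\ \ \phi(u)+W,\ \ \frac\theta nZ(u)\,s+\Bigl(I-\frac{ss^\top}K\Bigr)G\Bigr),\label{eq:P}\\
\cQ&:\quad(a,\ \ V+W,\ \ G).\label{eq:Q}
\end{align}
The first consists of the input, the noisy value and the rescaled noisy gradient of a periodic neuron. In the second, the three parts are independent and the secret is absent.

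\begin{theorem}\label{thm:neuron}
There is a $\poly(N)$-time procedure that reads $n$ elements of $\T^n\times\T$ and has the following property. On $\SLWE_{n,\beta}$ samples with any fixed secret $s$, its output is $n^{O(1)}N^{-1/2}$-close to $\cP_s$. On uniform samples, its output is $2^{-n}$-close to $\cQ$.
\end{theorem}

The proof is in Section~\ref{sec:proofneuron}. To pass from the torus to Gaussian inputs, we use a routine rejection step.

\begin{lemma}\label{lem:lift}
Let $B$ be a rational $n\times n$ matrix with $\|B^{-1}\|\le n^{-2}$. Consider pairs $(a,\zeta)$ in which $a$ is uniform in $\T^n$ and $\zeta$ has an unknown conditional law $\mathcal K(a)$. From $n$ independent such pairs, one can generate in polynomial time a pair that is $2^{-\Omega(n)}$-close to $(x,\zeta)$, where $x\sim\cN(0,I_n)$ and $\zeta\sim\mathcal K(Bx\bmod1)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the density of $\cN(0,I_n)$. Given $(a,\zeta)$, draw $x'\sim\cN(0,I_n)$ and set $x=B^{-1}(\lfloor Bx'\rfloor+a)$. Accept $(x,\zeta)$ with probability $\min\{1,\gamma(x)/(2\gamma(x'))\}$. Since $a=Bx\bmod1$, the law of $\zeta$ given $x$ and acceptance is $\mathcal K(Bx\bmod1)$.

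Given $x'$, the point $x$ is uniform in the cell $B^{-1}(\lfloor Bx'\rfloor+[0,1)^n)$, whose diameter is at most $n^{-3/2}$. So the density of producing and accepting $x$ is the average of $\min\{\gamma(x'),\gamma(x)/2\}$ over $x'$ in the cell of $x$. This is at most $\gamma(x)/2$, with equality when $\|x\|\le2\sqrt n$. That ball has Gaussian measure $1-2^{-\Omega(n)}$. Output the first accepted pair among $n$ attempts.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neuron}}\label{sec:proofneuron}

\begin{proof}
For a triple $(a,y,g)$, write $u=\ip{s,a}\bmod1$ and $t=\ip{s,g}/\sqrt n$. Under $\cQ$, the variables $u,y,t$ are independent, with $u$ uniform, $y\sim\bar p$ and $t\sim\cN(0,1)$. Under both distributions, the part of $g$ orthogonal to $s$ is an independent standard Gaussian. The density of $\cP_s$ with respect to $\cQ$ is therefore
\[
\Psi_y(u,t)=\sum_{z\in\cZ}F_{y,z}(u)\,\psi_z(t),
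\]
where
\[
F_y(u)=\frac{p(y-\phi(u))}{\bar p(y)},\qquad F_{y,z}(u)=F_y(u)\one\{Z(u)=z\},\qquad\psi_z(t)=\frac{\gamma_{1-\kappa}(t-\mu_z)}{\gamma_1(t)}.
\]
None of these functions depends on $s$. We approximate $\Psi_y-1$ by a trigonometric polynomial with small coefficients and no term that is constant in $u$. We then show how to sample from any density of that form.

\medskip\noindent\emph{Removing the terms constant in $u$.}
Let $c_z(y)=\int_0^1F_{y,z}(u)\,du$, and write $F^\circ$ for a function $F$ minus its mean over $\T$. Then
\begin{equation}\label{eq:decomp}
\Psi_y(u,t)=\sum_zc_z(y)\psi_z(t)+F_y^\circ(u)+\sum_zF_{y,z}^\circ(u)\,(\psi_z(t)-1).
\end{equation}
Since $\E_\cQ\psi_z(t)=1$, Lemmas~\ref{lem:mask}(2) and~\ref{lem:mixture} give
\begin{equation}\label{eq:zero}
\E_\cQ\Bigl|\sum_zc_z(y)\psi_z(t)-1\Bigr|\le\sum_z\E_\cQ|c_z(y)-\pi_z|+\E_\cQ\Bigl|\sum_z\pi_z\psi_z(t)-1\Bigr|\le\frac{n^{O(1)}}N.
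\end{equation}

\medskip\noindent\emph{Truncating the Fourier series.}
For a function $F$ on a circle, let $\|F\|_\BV$ be its total variation. Let $[F]_N$ be the part of its Fourier series with frequencies $|\nu|\le N$. From $|\hat F(\nu)|\le\|F\|_\BV/(2\pi|\nu|)$ we get, for the normalized measure on the circle,
\begin{equation}\label{eq:bv}
\sum_{0<|\nu|\le N}|\hat F(\nu)|=O(\|F\|_\BV\log N),\qquad\|F-[F]_N\|_{L^2}\le\|F\|_\BV\,N^{-1/2}.
\end{equation}
Let $y$ be typical. The function $\phi$ has variation $2$ on $\T$, and $Z$ has $O(n^3)$ jumps. So Lemma~\ref{lem:mask}(1) gives
\[
\|F_y\|_\BV=O(n^{-6}),\qquad\sum_z\|F_{y,z}\|_\BV=O(n^3).
\]
Let $r_z$ be the $2n$-periodic function that equals $\psi_z-1$ on $[-n,n)$. We have $\kappa=n^{-13}$ and $|\mu_z|=O(n^{-6})$. Hence $\log\psi_z(0)=O(n^{-12})$, and for $|t|\le n$,
\[
(\log\psi_z)'(t)=t-\frac{t-\mu_z}{(1-\kappa)^2}=O(n^{-6}).
\]
It follows that $\|r_z\|_\infty$ and $\|r_z\|_\BV$ are $O(n^{-5})$. For typical $y$, define the real function
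\[
\tau_y(u,t)=[F_y^\circ]_N(u)+\sum_z[F_{y,z}^\circ]_N(u)\,[r_z]_N(t)=\sum_{0<|\nu|\le N}\ \sum_{|j|\le N}c_{\nu j}(y)\,e^{2\pi\mathrm i(\nu u+jt/(2n))}.
\]
For other $y$, set $\tau_y=0$ and $c_{\nu j}(y)=0$. By \eqref{eq:bv} and $N\le2^{\sqrt n}$,
\begin{equation}\label{eq:wiener}
\sum_{\nu,j}|c_{\nu j}(y)|=O(n^{-6}\log N+n^{-2}\log^2N)=O(1/n)\le\frac12.
\end{equation}
As $\tau_y$ has mean zero in $u$, the function $1+\tau_y(u,t)$ is a probability density with respect to $\cQ$.

Let $\mathcal E$ be the event that $y$ is typical and $|t|<n$. On $[-n,n)$, the Gaussian measure is at most $2n$ times the normalized Lebesgue measure. Combining \eqref{eq:decomp}, \eqref{eq:zero} and \eqref{eq:bv} therefore gives
\[
\E_\cQ\bigl[\one_{\mathcal E}\,|\Psi_y-1-\tau_y|\bigr]\le n^{O(1)}N^{-1/2}.
\]
The complement of $\mathcal E$ has mass $2^{-\Omega(n)}$ under $\cQ$, hence also under $(1+\tau)\cQ$. Since $\cP_s$ and $(1+\tau)\cQ$ both have total mass one, they are $n^{O(1)}N^{-1/2}$-close.

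\medskip\noindent\emph{Definition of the procedure.}
One attempt uses one input sample $(a',b)$.
\begin{enumerate}
\item Draw $y\sim\bar p$ and $g\sim\cN(0,I_n)$.
\item Choose the pair $(\nu,j)$ with probability $|c_{\nu j}(y)|$. With the remaining probability, choose no pair. This is possible by \eqref{eq:wiener}.
\item If no pair was chosen, set $a=a'$ and accept with probability $1/2$.
\item Otherwise set
\[
a=a'-\frac{j}{2n^{3/2}\nu}\,g\bmod1,
\]
and accept with probability $\frac12\bigl(1+\cos(2\pi\nu b+\arg c_{\nu j}(y))\bigr)$.
\end{enumerate}
The procedure makes $n$ attempts and outputs the first accepted triple $(a,y,g)$. If there is none, it outputs an arbitrary triple.

\medskip\noindent\emph{Correctness.}
For both kinds of input, $a$ is uniform conditionally on the choices in steps (1) and (2).

\smallskip\noindent\textbf{Case I: uniform samples.}
Here $b$ is uniform and independent of everything else. Since $\nu\neq0$, the attempt is accepted with probability $1/2$, independently of $(a,y,g)$. An accepted triple has law $\cQ$.

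\smallskip\noindent\textbf{Case II: samples with secret $s$.}
Suppose first that $b=\ip{s,a'}\bmod1$, with no error. Since $s$ and $\nu$ are integral,
\[
\nu b=\nu u+\frac{jt}{2n}\pmod1.
\]
Averaging over step (2), the probability of acceptance given $(a,y,g)$ is $\frac12(1+\tau_y(u,t))$. An attempt thus succeeds with probability $1/2$, and an accepted triple has law $(1+\tau)\cQ$. An error of size at most $\beta$ in $b$ changes each acceptance probability by at most $\pi N\beta=\pi/N$. This moves the law of the output by $O(n/N)$.

\medskip\noindent\emph{Running time.}
There are $O(N^2)$ coefficients. Each is a sum of $O(n)$ products of one-dimensional integrals, whose integrands are explicit and have variation $\poly(N)$. Riemann sums give every coefficient to within $N^{-4}$ in time $\poly(N)$. Using these approximations leaves Case I unchanged, and changes the density in Case II by $O(N^{-2})$.
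\end{proof}

\section{The Cryptographic Hardness of Learning from Exact Labels}\label{sec:network}

We now construct a random network on $\R^n$ whose augmented examples are pseudorandom, and deduce Theorem~\ref{thm:main}. Fix a number of examples $m$. Call two distributions on $m$-tuples \emph{linked} if some $\poly(m,N)$-time procedure, reading $n^2m$ samples, maps the $\SLWE_{n,\beta}$ distribution to the first and the uniform distribution to the second, each up to total variation distance $mn^{O(1)}N^{-1/2}$.

Let $L=3nK$, and let $s_1,\dots,s_L\in\{\pm1\}^n$ be independent and uniform. Define
\[
\lambda_i=\rho^{\lfloor(i-1)/K\rfloor}\quad(i\ge1),\qquad A_1=I,\qquad A_{i+1}=\Bigl(I-\frac{s_is_i^\top}K\Bigr)A_i,\qquad B_i=\frac{8n^2}{\lambda_i}A_i .
\]
The $i$th neuron of the cascade, for $1\le i\le L$, is $f_i(x)=\lambda_i\,\phi(\ip{s_i,B_ix})$. Its gradient is
\begin{equation}\label{eq:grad}
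\nabla f_i(x)=8n^2S\,Z(\ip{s_i,B_ix})\,A_i^\top s_i .
\end{equation}
The matrices $A_i$ shrink at nearly the same rate in all directions.

\begin{lemma}\label{lem:regular}
With probability $1-2^{-\Omega(n)}$, the singular values of $B_1,\dots,B_{L+1}$ all lie in $[n^2,12n^2]$.
\end{lemma}

\begin{proof}
Let $M_i=(1-1/K)^{-(i-1)}A_i$. Then $M_1=I$ and
\[
M_{i+1}-M_i=\frac{I-s_is_i^\top}{K-1}\,M_i ,
\]
so $(M_i)$ is a martingale. Stop it the first time an entry of $M_i-I$ exceeds $1/(2n)$ in absolute value. Before that time $\|M_i-I\|\le1/2$, so every entry of every increment is at most $2n/K$ in absolute value. By Azuma's inequality and a union bound over entries, the probability of stopping within $L$ steps is at most $2n^2\exp(-K/(96n^5))$. If the martingale does not stop, the singular values of each $M_i$ lie in $[1/2,3/2]$. Finally, $A_i/\lambda_i$ is $M_i$ times a scalar in $[\rho,1]\subseteq[1/4,1]$.
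\end{proof}

Call the secrets \emph{regular} when this event occurs. Put
\[
\Gamma=8n^3S/\theta=n^{O(1)},\qquad Y_i=\sum_{j=i+1}^{L+K}\lambda_jV_j .
\]
For $0\le i\le L$, let $\cH_i$ be the law of $m$ triples
\[
\Bigl(x,\quad\sum_{j\le i}f_j(x)+Y_i,\quad\sum_{j\le i}\nabla f_j(x)+\Gamma A_{i+1}^\top G\Bigr).
\]
The secrets are drawn once, while $x\sim\cN(0,I_n)$, $Y_i$ and $G$ are fresh for each triple. In $\cH_L$ the whole cascade is seen through exponentially small noise. In $\cH_0$ the triples are $(x,Y_0,\Gamma G)$.

\begin{lemma}\label{lem:cascade}
For every $1\le i\le L$, the distributions $\cH_i$ and $\cH_{i-1}$ are linked.
\end{lemma}

\begin{proof}
The sum $Y_i$ contains $K$ terms with $\lambda_j=\rho\lambda_i$. A uniform variable on $[0,1]$ is half the sum of a fair bit and an independent uniform variable. In view of \eqref{eq:W}, we may write $Y_i=\lambda_iW+Y_i'$ in law, where $Y_i'$ is independent of $W$ and easy to sample. Then $Y_{i-1}=\lambda_i(V+W)+Y_i'$ in law.

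The procedure draws $s_1,\dots,s_{i-1}$ and computes $A_i$ and $B_i$. It aborts if $\|B_i^{-1}\|>n^{-2}$, which has probability $2^{-\Omega(n)}$. To produce one triple, it runs Theorem~\ref{thm:neuron} $n$ times and applies Lemma~\ref{lem:lift} with $B=B_i$, obtaining $(x,y,g)$. It then outputs
\[
\Bigl(x,\quad\sum_{j<i}f_j(x)+\lambda_iy+Y_i',\quad\sum_{j<i}\nabla f_j(x)+\Gamma A_i^\top g\Bigr).
\]
Suppose the input samples have a secret, and call it $s_i$. It is uniform and independent of the earlier secrets. Up to the permitted error, $x$ is Gaussian and $(y,g)$ is as in \eqref{eq:P} with $u=\ip{s_i,B_ix}$. Thus $\lambda_iy+Y_i'=f_i(x)+Y_i$. By \eqref{eq:grad} and the choice of $\Gamma$,
\[
\Gamma A_i^\top g=\nabla f_i(x)+\Gamma A_{i+1}^\top G .
\]
This is $\cH_i$. On uniform input, $(y,g)=(V+W,G)$ is independent of $x$ by \eqref{eq:Q}, and we obtain $\cH_{i-1}$.
\end{proof}

We next turn the cascade into a network and add the seed. Let $R=25n^3$ and $\phi_R=\phi\cdot\one_{[-R,R]}$. This function is continuous, because $\phi$ vanishes on $\Z$. Define
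\[
f_\casc(x)=\sum_{i=1}^L\lambda_i\,\phi_R(\ip{s_i,B_ix}).
\]
Let $D=D_0K^L$. The number $K^L\lambda_i$ and the entries of $K^LA_i$ are integers for $i\le L$. By Lemma~\ref{lem:profile}(2), for almost every $x$,
\begin{equation}\label{eq:grid}
J(x):=\sum_{i=1}^LJ_{f_i}(x)\in D^{-1}\Z^{n+1}.
\end{equation}
Let $P=\lfloor\log_2D\rfloor-n$, so that $P=n^{O(1)}$ and $2^{-n-1}<2^P/D\le2^{-n}$. For $0\le j\le n$ and $0\le r<P$, draw a further independent uniform secret $s_{j,r}\in\{\pm1\}^n$, and put $u_{j,r}(x)=n^2\ip{s_{j,r},x}$. With the convention $x_0=1$, define
\[
f_\seed(x)=\sum_{j=0}^n\sum_{r=0}^{P-1}\sum_{\nu=-2R}^{2R-1}(-1)^\nu\Bigl[\Bigl(u_{j,r}(x)-\frac\nu2+\frac{2^r}Dx_j\Bigr)_+-\Bigl(u_{j,r}(x)-\frac\nu2\Bigr)_+\Bigr].
\]
The hard network is
\[
f=f_\casc+f_\seed .
\]
Let $\chi(u)=\one\{u\bmod1\in[0,1/2)\}$, and define $\Xi(x)\in\R^{n+1}$ by
\[
\Xi(x)_j=\frac1D\sum_{r=0}^{P-1}2^r\chi(u_{j,r}(x)),\qquad0\le j\le n.
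\]

\begin{lemma}\label{lem:network}
There is an absolute constant $C_0$ such that the following hold whenever the secrets are regular.
\begin{enumerate}
\item $f\in\cF_{n,k}$ for all $k\ge n^{C_0}$.
\item For all $x$, we have $0\le f_\casc(x)\le2K$ and $|f_\seed(x)|\le4R\,2^{-n}(1+\|x\|_1)$.
\item $J_f(x)=J(x)+\Xi(x)$ with probability $1-2^{-\Omega(n)}$ over $x\sim\cN(0,I_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\phi_R(u)=\sum_t\Delta_t(u-t)_+$, where $t$ ranges over the $O(n^6)$ kinks of $\phi_R$ and $\Delta_t$ is the change of slope at $t$. Here $|t|\le R$, $|\Delta_t|\le8n$ and $\|B_i^\top s_i\|\le12n^{5/2}$. The seed has $8R(n+1)P$ units, with weights and biases of size $O(n^3)$. All parameters are rational with $n^{O(1)}$ bits, by Lemma~\ref{lem:profile}(2) and because $\log_2N\le\sqrt n$. This proves (1).

Part (2) follows from $\sum_{i\ge1}\lambda_i\le2K$, from $\sum_r2^r/D\le2^{-n}$, and from the fact that the ReLU is $1$-Lipschitz.

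For (3), suppose that $\|x\|<2\sqrt n$ and that every $u_{j,r}(x)$ is at distance more than $2\sqrt n\,2^{-n}$ from $\frac12\Z\cap[-R,R]$. Each $u_{j,r}(x)$ has density at most $1$, so these conditions hold with probability $1-2^{-\Omega(n)}$. They define an open set. On it $|\ip{s_i,B_ix}|\le24n^3<R$, and so $f_\casc=\sum_if_i$. On it also each bracket in $f_\seed$ equals $2^rD^{-1}x_j\one\{u_{j,r}(x)\ge\nu/2\}$. Since $|u_{j,r}(x)|<R$, and
\[
\sum_{\nu=-2R}^{2R-1}(-1)^\nu\one\{u\ge\nu/2\}=\chi(u)\qquad\text{for }|u|<R,
\]
we get $f_\seed(x)=\ip{\Xi(x),(1,x)}$ there, with $\Xi$ locally constant.
\end{proof}

Let $\Xi^*$ be uniform on $D^{-1}\{0,\dots,2^P-1\}^{n+1}$. Let $\lfloor\cdot\rfloor_D$ round each coordinate down to $D^{-1}\Z$. Define the randomized map
\[
\Pi(x,y,g)=\bigl(x,\ \lfloor(y-\ip{g,x},\,g)\rfloor_D+\Xi^*\bigr),
\]
which acts on a tuple with a fresh $\Xi^*$ for each triple. Let $\cD_{\rm real}$ be the law of $m$ augmented examples of the random network $f$. Let $\cD_{\rm null}=\Pi(\cH_0)$, which involves no secret.

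\begin{theorem}\label{thm:prf}
A test with running time $t$ and advantage $\eta$ between $\cD_{\rm real}$ and $\cD_{\rm null}$ gives a test for $\SLWE_{n,\beta}$ with $n^2m$ samples, running time $\poly(t,m,N)$, and advantage at least
\[
n^{-O(1)}\bigl(\eta-mn^{O(1)}N^{-1/2}\bigr).
\]
\end{theorem}

\begin{proof}
We pass from $\cD_{\rm real}$ to $\cD_{\rm null}$ in four stages.

\emph{Stage 1.} By Lemmas~\ref{lem:regular} and~\ref{lem:network}(3), $\cD_{\rm real}$ is $m2^{-\Omega(n)}$-close to the law of $m$ pairs $(x,J(x)+\Xi(x))$.

\emph{Stage 2.} For one index $(j,r)$ at a time, replace the bit $\chi(u_{j,r}(x))$ in every example by a fresh fair bit. We claim that consecutive distributions are linked. For an $\SLWE_{n,\beta}$ sample $(a,b)$ with secret $s$, the pair $(a,\chi(b))$ is $4\beta$-close to $(a,\chi(\ip{s,a}))$. For a uniform sample, $\chi(b)$ is a fair bit independent of $a$. Lemma~\ref{lem:lift} with $B=n^2I$ thus yields a Gaussian $x$ together with either $\chi(n^2\ip{s,x})$ or a fair bit. The procedure draws all the other secrets itself and completes the example. This proves the claim. After $(n+1)P$ steps, the examples are $(x,J(x)+\Xi^*)$.

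\emph{Stage 3.} By \eqref{eq:grid}, an example of $\Pi(\cH_L)$ has the form $(x,\,J(x)+\lfloor\zeta\rfloor_D+\Xi^*)$, where
\[
\zeta=\bigl(Y_L-\Gamma\ip{A_{L+1}^\top G,x},\ \ \Gamma A_{L+1}^\top G\bigr).
\]
We have $\lambda_{L+1}=\rho^{3n}\le2^{-3n}$ and $D\ge2^{3n}$. Moreover $Y_L\le K\lambda_{L+1}$, and $\|A_{L+1}\|\le\frac32\lambda_{L+1}$ for regular secrets. So, with probability $1-2^{-\Omega(n)}$, every coordinate of $\lfloor\zeta\rfloor_D$ is at most $n^{O(1)}2^{-3n}$ in absolute value. The vector $\Xi^*$ is independent of $x$, $\zeta$ and the secrets, and is uniform on the grid points of a cube of side more than $2^{-n-1}$. Shifting it by such a grid vector moves its law by $2^{-\Omega(n)}$. The result of Stage 2 is therefore $m2^{-\Omega(n)}$-close to $\Pi(\cH_L)$.

\emph{Stage 4.} By Lemma~\ref{lem:cascade}, $\Pi(\cH_i)$ and $\Pi(\cH_{i-1})$ are linked for $i=L,\dots,1$.

There are $(n+1)P+L=n^{O(1)}$ links, and the statistical errors add up to $mn^{O(1)}N^{-1/2}$. The new test chooses a link at random, applies its procedure, and runs the given test on the result. The bound follows by telescoping.
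\end{proof}

It remains to turn a learner into a test. We do this for general running times.

\begin{theorem}\label{thm:quant}
There is an absolute integer constant $C$ such that the following holds for all large $\ell$. Let $2\le q\le2^\ell$, let $d,k\ge\ell^C$, and let $T$ be an integer with $\max\{d,1/\eps\}\le T\le2^{\ell/C}$. Suppose that $\cF_{d,k}$ can be $\eps$-weakly learned from augmented examples in time $T$. Then, for every $\alpha\le T^{-C}$, there is a test for $\LWE_{\ell,q,\alpha}$ with running time $T^C$ and advantage at least $\ell^{-C}$. The reduction is uniform and classical.
\end{theorem}

\begin{proof}
Let $n=2\ell^2$. For large $C$ we have $n\le d\le T$ and $k\ge n^{C_0}$. Let $m'=\lceil nK^4/\eps^2\rceil$ and $m=T+m'$, so that $m\le T^{O(1)}$. Let $N=T^{C_1}$, where the absolute constant $C_1$ is chosen so that the term $mn^{O(1)}N^{-1/2}$ in Theorem~\ref{thm:prf} is at most $1/4$. For $C\ge C_1$ we have $n\le N\le2^\ell\le2^{\sqrt n}$, as required. Note also that $\eps\ge2^{-\sqrt n}$.

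\medskip\noindent\emph{The test.}
We are given $m$ pairs $(x,J)$ from $\cD_{\rm real}$ or $\cD_{\rm null}$. Call $y=\ip{J,(1,x)}$ the label of a pair.
\begin{enumerate}
\item Pad each $x$ with $d-n$ independent standard Gaussians, and each $J$ with zeros.
\item Run the learner on the first $T$ pairs. Let $\tilde h$ be its hypothesis, clipped to $[0,2K]$. Use the value $0$ whenever the learner or the hypothesis fails to answer within $T$ steps.
\item On the other $m'$ pairs, compute the empirical variance $\hat v$ of $y$ and the empirical mean $\hat e$ of $(\tilde h(x)-y)^2$.
\item Accept if $\hat v\le2$ or $\hat e\le\hat v-\eps/2$.
\end{enumerate}

Put $y^*=f_\casc(x)$ under $\cD_{\rm real}$, where we condition on regular secrets, and $y^*=Y_0$ under $\cD_{\rm null}$. By Lemma~\ref{lem:network}(2) and the definition of $\Pi$, in both cases
\[
y^*\in[0,2K],\qquad|y-y^*|\le4R\,2^{-n}(1+\|x\|_1).
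\]
Hoeffding's inequality, applied conditionally on $\tilde h$, shows that with probability $1-o(1)$,
\begin{equation}\label{eq:conc}
|\hat v-\Var(y^*)|\le\eps/10,\qquad\bigl|\hat e-\E(\tilde h(x)-y^*)^2\bigr|\le\eps/10.
\end{equation}

\smallskip\noindent\textbf{Case I: $\cD_{\rm real}$.}
By Lemma~\ref{lem:network}, $f\in\cF_{d,k}$ and $\|f-f_\casc\|_{L^2}\le2^{-\Omega(n)}$. If $\Var(f)<1$, then \eqref{eq:conc} gives $\hat v\le2$. Otherwise, with probability at least $2/3$, the learner's hypothesis has error at most $\Var(f)-\eps$ for $f$. It then has error at most $\Var(y^*)-\eps+2^{-\Omega(n)}$ for $f_\casc$. Clipping does not increase the latter error, so \eqref{eq:conc} gives $\hat e\le\hat v-\eps/2$. The test accepts with probability at least $2/3-o(1)$.

\smallskip\noindent\textbf{Case II: $\cD_{\rm null}$.}
Now $y^*$ is independent of $x$, so $\E(\tilde h(x)-y^*)^2\ge\Var(y^*)\ge K/12$. By \eqref{eq:conc}, $\hat v>2$ and $\hat e\ge\hat v-\eps/5$. The test accepts with probability $o(1)$.

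\smallskip
The advantage is thus at least $1/2$. Theorem~\ref{thm:prf} gives a test for $\SLWE_{n,N^{-2}}$ with $n^2m$ samples, running time $T^{O(1)}$ and advantage at least $n^{-C_2}$, for an absolute constant $C_2$. Apply Lemma~\ref{lem:slwe}. Its loss term $n^2m(n+1)\alpha N^2+2^{-\ell^2/2}$ is at most $n^{-C_2}/2$ when $\alpha\le T^{-C}$ and $C$ is large. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $c\le1$. Given $\ell$, take $d=\lceil\ell^{C/c}\rceil$, so that $d,k\ge\ell^C$. For some integer constant $c'$, the number $T=\ell^{c'}$ bounds $d$, $1/\eps$ and the time of the learner. Theorem~\ref{thm:quant} gives a polynomial-time test with advantage $\ell^{-C}$ for $\LWE_{\ell,q,\alpha}$, where $q=2^\ell$ and $\alpha=\ell^{-Cc'}$. Theorem~\ref{thm:svp} completes the proof.
\end{proof}

\section{Polylogarithmic Width}\label{sec:polylog}

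Theorem~\ref{thm:quant} allows running times far larger than the size of the network. A stronger assumption therefore gives hardness for much smaller networks. We use a common subexponential form of the LWE assumption.

\begin{conjecture}\label{conj:subexp}
There are $\delta\in(0,1)$ and efficiently computable moduli $2\le q(\ell)\le2^\ell$ such that, for $\alpha=2^{-\ell^\delta}$, no test running in time $2^{\ell^\delta}$ has advantage $1/\poly(\ell)$ for $\LWE_{\ell,q,\alpha}$.
\end{conjecture}

\begin{corollary}\label{cor:polylog}
Under Conjecture~\ref{conj:subexp}, there is a constant $C'$ for which the following hold, even with augmented examples.
\begin{enumerate}
\item For $k\ge(\log_2d)^{C'}$ and $\eps=1/\poly(d)$, the class $\cF_{d,k}$ cannot be $\eps$-weakly learned in time $\poly(d)$.
\item For $\eps=2^{-d^{1/C'}}$, the class $\cF_{d,d}$ cannot be $\eps$-weakly learned in time $2^{d^{1/C'}}$.
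\end{enumerate}
\end{corollary}

\begin{proof}
Let $C'=2C/\delta$. Given $\ell$, take $d=\lceil2^{\ell^{\delta/2}}\rceil$ in (1) and $d=k=\ell^C$ in (2). In both cases $d,k\ge\ell^C$ for large $\ell$, and a learner would satisfy the hypotheses of Theorem~\ref{thm:quant} with $T=2^{O(\ell^{\delta/2})}$. Since $T^C\le2^{\ell^\delta}$ for large $\ell$, the resulting test contradicts the conjecture.
\end{proof}

For augmented examples, only the constant $C'$ in (1) can be improved. This follows from a standard combination of dimension reduction and Hermite regression.

\begin{proposition}\label{prop:upper}
The class $\cF_{d,k}$ can be $\frac12$-weakly learned from augmented examples in time $k^{O(k)}\poly(d)$. This is polynomial for $k=O(\log d/\log\log d)$.
\end{proposition}

\begin{proof}
The gradients of $f$ have norm at most $k^3$ and lie in $E_0=\mathrm{span}(w_1,\dots,w_k)$. Let $E\subseteq E_0$ be the span of $m=100k^7$ observed gradients, and write $x_E$ for the projection of $x$ to $E$. Among any $m+1$ vectors of $E_0$, at most $k$ lie outside the span of the others. So a fresh gradient lies outside $E$ with probability at most $k/m$. By Markov's inequality, with probability at least $9/10$ over $E$ we have $\E\|(\nabla f(x))_{E^\perp}\|^2\le1/10$. The Gaussian Poincar\'e inequality then gives $\E(f-\bar f)^2\le1/10$, where $\bar f=\E[f\mid x_E]$.

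The function $\bar f$ is $k^3$-Lipschitz, so its Hermite terms of degree above $10k^6$ have total squared norm at most $1/10$. There are $k^{O(k)}$ remaining coefficients. Each has the form $\E[f(x)H(x_E)]$ for a normalized product Hermite polynomial $H$. We have $|f(x)|\le k^3(1+\|x_{E_0}\|)$ and $\E[\|x_{E_0}\|^2H(x_E)^2]\le k+2\deg H$, so $f(x)H(x_E)$ has variance $\poly(k)$. With probability at least $9/10$, averages over $k^{O(k)}$ fresh examples thus estimate these coefficients with total squared error at most $1/10$. The three errors are orthogonal, so the resulting polynomial has error at most $3/10\le\Var(f)-1/2$.
\end{proof}

\section{Conclusions}

Assuming that GapSVP with polynomial factors is hard for classical algorithms, one hidden layer ReLU networks with bounded weights cannot be weakly learned from exact labels on Gaussian inputs. Exact gradients do not help. Label noise is thus not the source of the difficulty, because a network can generate a tiny amount of pseudorandom noise and amplify it within a single layer.

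Our construction uses biases and has many output weights of each sign. The polynomial-time algorithms of \cite{Zhe26,DDWZ26,LY26} assume no biases and few negative output weights. The case of bias-free networks with arbitrary signs lies between the two, and we leave it open. We have also made no attempt to optimize the exponent in Corollary~\ref{cor:polylog}.

\end{document}
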